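# Sharp Limits for Statistical Functionals Consistent with Relative Majorization: Applications to Goodness of Fit and Minimum Divergence Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract:* - The fit of a discrete distribution to a sample is usually judged by a divergence, and most divergences in use are consistent with weak relative majorization. We determine the statistical cost of this property. Consider tests of a simple hypothesis on $m$ cells, based on $n$ observations, which reject for large values of a consistent functional. At fixed error probabilities and for the worst null distribution, the best of them detects total variation distances of order $\min\{1,(m/n)^{3/4}+m^{1/4}n^{-1/2}\}$. Unrestricted tests avoid the term $(m/n)^{3/4}$. The lower bound covers all consistent functionals, additive or not, and the total variation statistic attains it. It rests on a reversal: for nulls with many sparse cells of unequal size, samples from a wrong distribution can fit the null at least as well as its own samples, in every consistent functional at once. The same exponent governs estimation. For large $m$, $m\le n\le m^2$ and models of bounded cardinality, $(m/n)^{3/4}$ is the best worst-case rate among minimum divergence estimators other than maximum likelihood whose convex generator is continuous on $[0,\infty)$ and has polynomial growth.

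*Key-Words:* - Relative majorization; divergence measure; data processing; goodness of fit; sparse table; minimax rate; estimation

## 1 Introduction

Much of the inference for discrete data starts from a divergence between the empirical distribution and a theoretical one. The divergence is minimized to obtain an estimate, or compared with a threshold to obtain a test. With a fixed number of cells, the smooth divergences are equivalent to first order [6], [12], so the choice matters most when some cells are empty. For that situation Lando and Bertoli-Barsotti [11] extended the relative majorization of Joe [10] to a weak pre-order. They identified the divergences which preserve it, and recommended them on the basis of examples and simulations. This leaves two questions. How accurate can a functional that preserves the pre-order be? Which such functional is best?

Earlier work answers related questions for particular statistics or particular nulls. With equiprobable cells, the classical divergence tests are unbiased [5]. In the same case the total variation statistic attains the rate $m^{1/4}n^{-1/2}$ [7], which is optimal among all tests [13]. With unequal cells, Haberman [9] showed that Pearson's test can be inconsistent, and Balakrishnan and Wasserman [2] discuss the failure of both Pearson's test and the likelihood ratio test. Algeri and Khmaladze [1] show that, when $n/m$ has a finite positive limit, no single additive statistic detects all contiguous alternatives. Optimal tests for general nulls use corrected and reweighted chi-square statistics [14], [2], or a random reduction to equiprobable cells [8]. These results do not say whether a better divergence, a divergence adapted to the null, or a combination of many divergences could do as well.

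We show that no functional consistent with the pre-order can, and we find the exact rate for the whole class. To detect a small total variation distance $\varepsilon$ from an arbitrary null on $m$ cells, at fixed error probabilities, the best test that rejects for large values of such a functional needs a sample size of order
$$\frac{m}{\varepsilon^{4/3}}+\frac{\sqrt m}{\varepsilon^{2}}.$$
The best unrestricted test needs only the second term.

Section 2 contains the definitions and three lemmas. Section 3.1 proves the reversal of the ordering on which the lower bound rests. Section 3.2 gives the matching upper bound for all error probabilities up to $1/3$, and the rate for each null with many sparse cells and a regular tail. Section 3.3 treats estimation on finite models, and section 3.4 gives applications.

Three ingredients come from earlier work. Paired perturbations with random signs are used in [13], [14]. The bias caused by unequal small cells underlies [9]. The convexity argument for the total variation statistic adapts the one given in [7] for the uniform null.

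## 2 Notation and preliminary results

Let $S$ be a finite or countable set of cells. Distributions are denoted by capital letters and their cell probabilities by lower case letters. A sample of size $n$ has empirical distribution $F$, support $S_F$ and counts $N_x=nf_x$. The total variation distance is $V(P,G)=\frac12\sum_x|p_x-g_x|$. Unless otherwise stated, $c$ and $C$ are positive absolute constants which may change from line to line, and $\asymp$ means equality up to such factors.

**Definition 1.** We write $(F',G')\precsim(F,G)$ if
$$\sum_x(f'_x-tg'_x)_+\le\sum_x(f_x-tg_x)_+\qquad\text{for all }t\ge0. \tag{1}$$
A functional $D$ is *consistent* with the pre-order if (1) implies $D(F',G')\le D(F,G)$.

The right side of (1) equals $\sum_{S_F}f_x\phi(g_x/f_x)$ with $\phi(u)=(1-tu)_+$. On a finite set of points, every decreasing convex function is a constant plus a nonnegative combination of these functions. Hence, for $F'=F$, (1) is the weak relative majorization of [11], and the type-A functionals of that paper with decreasing convex $\phi$ are consistent. The same argument, with $(u-t)_+$ and affine functions, applies to the type-B functionals
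$$D_\phi(F,G)=\sum_x g_x\,\phi(f_x/g_x),$$
where $\phi$ is convex and finite on $[0,\infty)$ and $S_F$ lies in the support of $G$.

For finite $S$, Blackwell's theorem [3] states that (1) holds if and only if one stochastic matrix maps $F$ to $F'$ and $G$ to $G'$. Consistency is then exactly the data processing inequality.

**Definition 2.** A test of the null hypothesis $G$, with rejection probability $\psi(F)$, is *monotone* if $(F',G)\precsim(F,G)$ implies $\psi(F')\le\psi(F)$. For $0<\alpha\le1/3$, the *detection radius* $r_n(G,\alpha)$ is the infimum of the $\varepsilon>0$ for which some monotone test satisfies
$$E_G\psi\le\alpha,\qquad E_P\psi\ge1-\alpha\quad\text{whenever }V(P,G)\ge\varepsilon .$$

Every test that rejects for large values of a consistent functional is monotone, even if the functional and the threshold depend on $n$ and $G$. This includes the Pearson, likelihood ratio, Hellinger, Rényi and total variation tests, and every increasing combination of their statistics.

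Let $Y_\mu$ be a Poisson variable with mean $\mu$, and let $U$ be an independent uniform variable on $[0,1]$. Stirling's formula gives $\max_j\Pr(Y_\mu=j)\le C/\sqrt\mu$ and $\Pr(Y_n=n)\ge c/\sqrt n$. From the identity $\frac{d}{d\mu}Eh(Y_\mu)=E[h(Y_\mu+1)-h(Y_\mu)]$ we obtain
$$\frac{d}{d\mu}E(Y_\mu-s)_+=\pi_\mu(s):=\Pr(Y_\mu+U>s),\qquad
\frac{d}{d\mu}\pi_\mu(s)=q_\mu(s):=\Pr(s-1<Y_\mu+U\le s). \tag{2}$$
In the *Poisson model* for $P$, the counts are independent Poisson variables with means $np_x$. The first two lemmas are standard tools.

**Lemma 1.** Let $\Gamma\subset S$ be finite with $P(\Gamma)\le3/4$. The expectation of any nonnegative function of $(N_x)_{x\in\Gamma}$ under sampling from $P$ is at most $C$ times its expectation in the Poisson model.

*Proof.* The multinomial law is the Poisson law conditioned on the total being $n$. At counts on $\Gamma$ with sum $j$, the ratio of the two laws is therefore $\Pr(Y_{n(1-P(\Gamma))}=n-j)/\Pr(Y_n=n)\le C$. ∎

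For a finite set $\Gamma$ and positive numbers $\lambda_x$, put
$$T(t)=\begin{cases}\sum_{x\in\Gamma}(t\lambda_x-N_x)_+, & 0<t<1,\\[2pt] \sum_{x\in\Gamma}(N_x-t\lambda_x)_+, & t\ge1.\end{cases} \tag{3}$$

**Lemma 2.** Let the $N_x$ be independent, nonnegative and square integrable. Then, for $s\ge1$,
$$E\sup_{t\ge s}|T(t)-ET(t)|\le4\Big(\sum_\Gamma E(N_x-s\lambda_x)_+^2\Big)^{1/2},$$
$$E\sup_{0<t<1}\frac{|T(t)-ET(t)|}{t}\le4\Big(\sum_\Gamma E(\lambda_x-N_x)_+^2\Big)^{1/2}.$$

*Proof.* In both cases the summands have the form $Z_x\,\omega_t(N_x/\lambda_x)$. In the first, $Z_x=(N_x-s\lambda_x)_+$ and $\omega_t(r)=(r-t)_+/(r-s)$ for $r>s$. In the second, after division by $t$, $Z_x=(\lambda_x-N_x)_+$ and $\omega_t(r)=(1-r/t)_+/(1-r)$ for $r<1$. Set $\omega_t=0$ elsewhere. In each case the functions $\omega_t$ take values in $[0,1]$ and are monotone in the same direction.

Symmetrization [4] introduces independent random signs $\sigma_x$ at the cost of a factor 2. Given the counts, order the cells so that $\omega_t(N_x/\lambda_x)$ is nonincreasing for every $t$. By summation by parts, the supremum is at most the largest absolute partial sum of the $\sigma_xZ_x$. By Doob's inequality, the conditional mean of the latter is at most $2(\sum Z_x^2)^{1/2}$. Jensen's inequality completes the proof. ∎

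Define $a(\lambda)=\min\{\lambda,\lambda^{1/2}\}$ and $b(\lambda)=\min\{\lambda,\lambda^{-1/2}\}$, with $b(0)=0$.

**Lemma 3.** For $\lambda,\mu\ge0$ and $0<\eta\le1$, both $E|Y_\mu-\lambda|$ and $E|Y_\lambda-\mu|$ are at least
$$E|Y_\lambda-\lambda|+c\eta|\mu-\lambda|-C\eta^2a(\lambda)-Cb(\lambda).$$

*Proof.* Let $u(\mu)$ be either expectation. It is convex in $\mu$, by (2) in the first case. Its right derivative is $2\pi_\mu(\lambda)-1$ or $2\Pr(Y_\lambda\le\mu)-1$, respectively.

Let $\lambda\ge4$ and $|\mu-\lambda|\le\sqrt\lambda$. By the Berry–Esseen theorem, these derivatives are within $C/\sqrt\lambda$ of $2\Phi((\mu-\lambda)/\sqrt\mu)-1$ and $2\Phi((\mu-\lambda)/\sqrt\lambda)-1$, where $\Phi$ is the standard normal distribution function. Using convexity for $s>\sqrt\lambda$, we find that the slope of $s\mapsto u(\lambda\pm s)$ is almost everywhere at least
$$\big(c_1\min\{s,\sqrt\lambda\}-C_1\big)/\sqrt\lambda .$$

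Put $s_0=\eta\sqrt\lambda/2+C_1/c_1$. If $\lambda$ exceeds an absolute constant $\lambda_0\geq4$, then $s_0\le\sqrt\lambda$. The slope is at least $c_1\eta/2$ for $s\ge s_0$, and at least $c_1\eta/2-c_1s_0/\sqrt\lambda$ for $s<s_0$. Thus
$$u(\mu)-u(\lambda)\ge \tfrac12c_1\eta|\mu-\lambda|-c_1s_0^2/\sqrt\lambda,$$
which gives the claim. If $\lambda\le\lambda_0$, use $u(\mu)\ge|\mu-\lambda|$ and $u(\lambda)\le2\lambda\le Cb(\lambda)$. ∎

## 3 Consistent functionals in sparse tables

### 3.1 A reversal of the ordering

Fix $G$ and let $\lambda_x=ng_x$ be the expected counts. Let $\rho>0$ be a small absolute constant, specified in the proof below. Denote by $k=k_n(G)$ the largest integer such that
$$\#\{x:\tfrac12\le\lambda_x\le1\}\ge k\qquad\text{and}\qquad\sum_{x:\lambda_x\le\rho}\lambda_x\ge\rho k .$$
Thus $k$ is large when $G$ has many sparse cells of two different sizes. Put also $W=\sum_{x:\lambda_x>1}\sqrt{\lambda_x}$.

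**Theorem 1.** Suppose that $k\ge32\sqrt n$. There is a distribution $P$ with
$$V(P,G)\ge c\,\frac{\sqrt{k(k+W)}}{n},$$
and a coupling of the empirical distributions $F$ and $F'$ of samples of size $n$ from $G$ and $P$, such that
$$\Pr\{(F',G)\precsim(F,G)\}\ge1-C\sqrt n/k .$$
Consequently, every monotone test of $G$ satisfies $E_P\psi\le E_G\psi+C\sqrt n/k$.

The construction moves mass from very light cells to cells with expected count between $1/2$ and $1$. This improves the apparent fit for all $t$ in (1) simultaneously. The improvement then conceals a perturbation of the heavy cells, which can be much larger.

*Proof.* Since $k\le2n$, we may replace $k$ by $\lfloor k/8\rfloor$ and assume $3\sqrt n\le k\le n/4$. This affects only the constants.

*Step 1: tail estimates.* Let $w(t)=t^{-t/3}$. Fix an integer $t_0\ge3$ so large that, for all $t\ge t_0$,
$$e^{2t+1}t^4\le t^{t/3},\qquad(4t+4)^{-(t+1)/500}\ge24\,t^{-t/100}. \tag{4}$$
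Set $\rho=1/(1000\,t_0)$. For $\lambda\ge1/2$, $\mu\le2\lambda$ and $t\ge t_0$,
$$E\,t^{Y_\mu+2-t\lambda}=e^{\mu(t-1)}t^{2-t\lambda}\le(e^{2t}t^{4-t})^\lambda\le e^{-\lambda}w(t).$$
Under the same conditions it follows that
$$\max\big\{\pi_\mu(t\lambda),\ q_\mu(t\lambda),\ E(Y_\mu-t\lambda)_+^2\big\}\le e^{-\lambda}w(t). \tag{5}$$

In light cells the ratio $Y_\lambda/\lambda$ has a much heavier tail. For $0<\lambda\le\rho$ and $t\ge1$,
$$E(Y_\lambda-t\lambda)_+\ge\tfrac14\lambda\,(4t)^{-2\rho t}. \tag{6}$$
To see this, let $i=\lceil t\lambda+1/2\rceil$. The left side is at least $\frac12\Pr(Y_\lambda=i)\ge\frac14\lambda(\lambda/i)^{i-1}$, which suffices if $i=1$. If $i\ge2$, then $t\lambda>1/2$. Hence $i-1<2t\lambda\le2\rho t$ and $i<4t\lambda$, and (6) follows.

*Step 2: the alternative.* Choose a finite set $\Gamma_0$ of cells with $0<\lambda_x\le\rho$ whose total expected count $\ell$ lies in $[\rho k/2,\rho k]$. Choose a set $\Gamma_1$ of $k$ cells with $1/2\le\lambda_x\le1$.

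Order the expected counts greater than one as $\lambda_{(1)}\ge\lambda_{(2)}\ge\dots$, and form the complete pairs of ranks $(2,3),(4,5),\dots$. Let $\Gamma_2$ and $\Gamma_3$ contain the paired cells of even and odd rank. Put
$$\eta=c_0\sqrt{k/(k+W)},\qquad\delta_i=\eta\sqrt{\lambda_{(2i+1)}},$$
where $c_0\le\rho/4$ is an absolute constant fixed in Step 3. Then $\eta^2W\le c_0^2k\le\ell$.

Take independent random signs $\sigma_i$, and define $\mu_x=np_x$ as follows:

- on $\Gamma_0$, $\mu_x=0$;
- on $\Gamma_1$, $\mu_x=\lambda_x+\ell/k$;
- on the $i$-th pair, the values are $\lambda_{(2i)}+\sigma_i\delta_i$ and $\lambda_{(2i+1)}-\sigma_i\delta_i$;
- elsewhere, $\mu_x=\lambda_x$.

For every choice of signs $P$ is a probability distribution. We have $\mu_x\le2\lambda_x$ on $\Gamma_1$ and $|\mu_x-\lambda_x|\le\eta\sqrt{\lambda_x}\le\lambda_x/2$ on $\Gamma_2\cup\Gamma_3$.

Since $\sum_i\sqrt{\lambda_{(2i+1)}}\ge W/2-\sqrt n$ and $\eta\sqrt n\le\eta k\le\ell/2$,
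$$nV(P,G)=\ell+\sum_i\delta_i\ge\frac{\ell+\eta W}{2}\ge\frac{c_0}{2}\sqrt{k(k+W)} .$$

Comparing each rank with the preceding one gives $G(\Gamma_2),G(\Gamma_3)\le1/2$. Together with $k\le n/4$, this shows that each $\Gamma_i$ has probability at most $3/4$ under both $G$ and $P$. So Lemma 1 applies to each group.

Let $\Gamma$ be the union of the four groups. Given the signs, couple the samples as follows. Keep each observation from $G$ that falls outside $\Gamma$, and replace each of the others by an independent draw from $P(\cdot\mid\Gamma)$. The result is a sample from $P$. The two vectors of counts $N$ and $N'$ agree outside $\Gamma$ and have the same sum on $\Gamma$.

Let $T_i$ and $T_i'$ be the functions (3) on $\Gamma_i$ for $N$ and $N'$. Since $(-y)_+=y_+-y$, it suffices to prove that, with the stated probability,
$$\sum_{i=0}^3\big(T_i(t)-T_i'(t)\big)\ge0\qquad\text{for all }t>0. \tag{7}$$

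*Step 3: the means.* Let $\bar T_i$ and $\bar T_i'$ be the means in the Poisson models, averaged over the signs, and let $\Delta=\sum_{i=0}^3(\bar T_i-\bar T_i')$. The total means on $\Gamma$ agree, so $\Delta(t)$ can be computed from the summands $(N_x-t\lambda_x)_+$ for every $t>0$.

For integers $y\ge0$ and real $s\geq0$ we have $(y-s)_+\ge y(1-s)$. Hence $\Gamma_0$ contributes at least $\ell(1-\rho t)$ to $\Delta(t)$.

For $\mu\le2$ and $\lambda\ge1/2$,
$$1-\pi_\mu(t\lambda)\ge\Pr(Y_\mu=0,\ U\le t/2)\ge\min\{t,1\}/15 .$$
By (2), $\Gamma_1$ therefore subtracts at most $\ell(1-\min\{t,1\}/15)$.

In a paired cell with expected count $\lambda$, averaging over the sign cancels the linear term. The cell subtracts at most $\frac12\eta^2\lambda\sup_\mu q_\mu(t\lambda)$, where $\lambda/2\le\mu\le3\lambda/2$. We always have $q_\mu(t\lambda)\le C/\sqrt\lambda$. For $t\le1/4$ we also have
$$q_\mu(t\lambda)\le\Pr(Y_\mu+U\le t\lambda)\le t\lambda\Pr(Y_\mu\le\lambda/4)\le t\lambda e^{-\lambda/16}\le Ct/\sqrt\lambda .$$
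So the paired cells subtract at most $C\eta^2W\min\{t,1\}\le Cc_0^2k\min\{t,1\}$. Fix $c_0$ so that this is at most $\ell\min\{t,1\}/60$. Since $\rho t\le\min\{t,1\}/1000$ for $t\le t_0$, we obtain
$$\Delta(t)\ge\ell\min\{t,1\}/60,\qquad0<t\le t_0. \tag{8}$$
For larger $t$, the same expansions and (5) give
$$\sum_{i=1}^3\big(\bar T_i'(t)-\bar T_i(t)\big)\le(\ell+\eta^2W)\,w(t)\le2\ell w(t),\qquad t\ge t_0. \tag{9}$$

*Step 4: the fluctuations.* In the Poisson model the counts within each group remain independent after averaging over the signs, because no group contains both members of a pair. Their mean squared deviations from $\lambda_x$ are at most $3\lambda_x$. Moreover, $\Gamma_1\cup\Gamma_2\cup\Gamma_3$ has at most $2n$ cells.

Put $e_i=|T_i-\bar T_i|+|T_i'-\bar T_i'|$. Lemmas 1 and 2, together with (5), give
$$E\sup_{t>0}\frac{e_i(t)}{\min\{t,1\}}\le C\sqrt n\quad(0\le i\le3),\qquad
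E\sup_{t\ge j}e_i(t)\le C\sqrt{n\,w(j)}\quad(1\le i\le3,\ j\ge t_0).$$

Let $J$ be the least integer $J\ge t_0$ with $w(J)\le n^{-2}$. We claim that each of the following statements fails with probability at most $C\sqrt n/k$.

(a) $\sum_{i=0}^3e_i(t)\le\ell\min\{t,1\}/60$ for all $t>0$.

(b) $\sum_{i=1}^3e_i(t)\le\ell\,w(j)^{1/4}$ for all integers $j\ge t_0$ and all $t\ge j$.

(c) $T_0(j+1)\ge3\ell\,j^{-j/100}$ for all integers $j$ with $t_0\le j<J$.

(d) $N_x'\le J\lambda_x$ for all $x\in\Gamma$.

For (a) and (b), use Markov's inequality, $\ell\asymp k$ and $\sum_jw(j)^{1/4}<\infty$.

For (c), inequalities (4) and (6) give $\bar T_0(j+1)\ge6\ell j^{-j/100}$, while the Poisson variance of $T_0(j+1)$ is at most $2\ell$. By Chebyshev's inequality and Lemma 1, the failure probability for one $j$ is at most $Cj^{j/50}/\ell$. Since $j^j<n^6$ for $t_0\le j<J$, these probabilities sum to at most $Cn^{0.12}(\ln n)/\ell\le C\sqrt n/k$.

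For (d), Lemma 1 and (5) bound the failure probability by $Cn\,w(J)\le C/n$.

*Step 5: conclusion.* Suppose that (a)–(d) hold. For $t\le t_0$, (7) follows from (8) and (a). For $t\in[j,j+1]$ with $t_0\le j<J$, we have $T_0'(t)=0$. By (9), (b) and (c), the sum in (7) is then at least
$$3\ell j^{-j/100}-2\ell j^{-j/3}-\ell j^{-j/12}\ge0 .$$
For $t\ge J$, every $T_i'(t)$ vanishes by (d).

Thus (7) holds with probability at least $1-C\sqrt n/k$ on average over the signs, and hence for some fixed choice of signs. On that event $\psi(F')\le\psi(F)$ for every monotone test, which gives the last assertion. ∎

The alternative $P$ depends only on $G$ and $n$. The same alternative therefore defeats all monotone tests.

### 3.2 The best monotone test

Put
$$A=\sum_xa(\lambda_x),\qquad B=\sum_xb(\lambda_x),\qquad B_\alpha=B+\sqrt{n\ln(1/\alpha)},\qquad
\varepsilon_n(G,\alpha)=\frac{\sqrt{AB_\alpha}+B_\alpha}{n}.$$

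**Theorem 2.** For every $G$, $n$ and $0<\alpha\le1/3$, we have $r_n(G,\alpha)\le C\varepsilon_n(G,\alpha)$. The bound is achieved by rejecting for large values of $V(F,G)$.

*Proof.* The statistic $V(F,G)$ is the right side of (1) at $t=1$, so the test is monotone. Write $Z=2nV(F,G)=\sum_x|N_x-\lambda_x|$.

Multinomial and Poisson counts can be coupled so that the mean of the sum of their absolute differences is $E|Y_n-n|\le\sqrt n$. Summing Lemma 3 over the cells therefore gives
$$E_PZ-E_GZ\ge c\eta\,nV(P,G)-C\eta^2A-CB-2\sqrt n. \tag{10}$$
Take $\eta=\min\{1,\sqrt{B_\alpha/A}\}$. Then $\eta^2A\le B_\alpha$ and $\eta\,n\varepsilon_n(G,\alpha)\ge B_\alpha$. If $V(P,G)$ is at least a large enough multiple of $\varepsilon_n(G,\alpha)$, the right side of (10) exceeds $3\sqrt{n\ln(1/\alpha)}$.

Changing one observation changes $Z$ by at most 2. By the bounded differences inequality [4], a deviation of $\sqrt{2n\ln(1/\alpha)}$ from the mean in a given direction has probability at most $\alpha$. The test which rejects when $Z>E_GZ+\sqrt{2n\ln(1/\alpha)}$ thus has both error probabilities at most $\alpha$. ∎

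We shall use the following lower bound for unrestricted tests [7, Theorem 2]. Let $m\ge2$, $\alpha\le1/3$, $L=\ln(1/\alpha)$ and $\varepsilon\le c$. Any test of the uniform distribution on $m$ cells, with both error probabilities at most $\alpha$ against all alternatives at distance at least $\varepsilon$, requires $n\ge c(\sqrt{mL}+L)/\varepsilon^2$. The same theorem shows that this order of sample size suffices for every null.

**Theorem 3.** Let $\#S=m\ge2$, $n\ge1$, $0<\alpha\le1/3$ and $L=\ln(1/\alpha)$. Then, with absolute constants,
$$\sup_G r_n(G,\alpha)\asymp\min\left\{1,\ \Big(\frac mn\Big)^{3/4}+\frac{(mL)^{1/4}+L^{1/2}}{\sqrt n}\right\}.$$

*Proof.* We have $B\le A\le\sqrt{nm}$ and $B\le m$. Hence
$$n\varepsilon_n(G,\alpha)\le2\sqrt{AB}+\sqrt A\,(nL)^{1/4}+\sqrt{nL}\le2n^{1/4}m^{3/4}+\sqrt n\,\big((mL)^{1/4}+L^{1/2}\big), \tag{11}$$
and Theorem 2 gives the upper bound.

By the result of [7], it remains to prove the lower bound $c(m'/n)^{3/4}$, where $m'=\min\{m,n\}$. Let $C_1$ be a large constant. If $m'\le C_1\sqrt n$, then $(m'/n)^{3/4}\le\min\{1,\sqrt{C_1}\,m^{1/4}n^{-1/2}\}$, and [7] already suffices.

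Otherwise put $j=\lfloor m'/4\rfloor$. Let $G$ have $j$ cells with expected count $\rho$, $j$ cells with expected count 1, and $j$ cells sharing the remaining mass equally. The last cells have expected count at least $n/(2j)\ge2$. Therefore $k=j$ and $W\ge\sqrt{jn/2}$.

Theorem 1 gives an alternative at distance at least $c(j/n)^{3/4}$. Against it, every monotone test of level $\alpha$ has power at most $\alpha+C\sqrt n/j$. For $C_1$ large this is less than $1-\alpha$. ∎

For fixed $\alpha$, monotone tests thus have a strictly worse minimax rate than unrestricted tests whenever $\sqrt m\ll n\ll m^2$.

The two bounds also match for individual nulls with regular tails. The answer involves the missing mass $1-G(S_F)$, which is the quantity that makes the weak form of the pre-order necessary in [11].

**Corollary 1.** There is an absolute constant $C_0$ with the following property. If $k\ge C_0\sqrt n$ and $B\le\kappa k$, then
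$$r_n(G,\alpha)\asymp\frac{\sqrt{AB}}{n}\asymp\sqrt{E_G\big[V(F,G)\big]\;E_G\big[1-G(S_F)\big]},$$
with constants depending only on $\alpha$ and $\kappa$.

*Proof.* We have $A\ge B\ge k/2\ge C_0\sqrt n/2$, so Theorem 2 gives the upper bound in the first relation. Also $A\le B+W\le(1+\kappa)(k+W)$, so Theorem 1 gives the lower bound.

For the second relation, $nE_G[1-G(S_F)]=\sum_x\lambda_x(1-\lambda_x/n)^n$ lies between $ck$ and $B$. Moreover,
$$E|Y_\lambda-\lambda|=2\lambda\Pr(Y_\lambda=\lfloor\lambda\rfloor)\asymp a(\lambda).$$
Hence $2nE_GV(F,G)$ is within $\sqrt n$ of a quantity of order $A$. It is therefore of order $A$ when $C_0$ is large. ∎

### 3.3 Minimum divergence estimation

Let $\mathcal D$ be a model with $M$ members which contains the true distribution $G$. The probability that a given $H$ has likelihood at least that of $G$ is at most
$$\Big(\sum_x\sqrt{g_xh_x}\Big)^n\le e^{-nV(G,H)^2/2}.$$
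By this classical bound, maximum likelihood has error at most $\sqrt{2\ln(M/\alpha)/n}$ with probability at least $1-\alpha$, whatever the number of cells. We now determine how well the other divergences can do.

**Theorem 4.** Let $0<\alpha\le1/3$. With probability at least $1-\alpha$, every minimizer $\hat G$ of $V(F,\cdot)$ over $\mathcal D$ satisfies $V(\hat G,G)\le C\varepsilon_n(G,\alpha/M)$. If $\#S=m$ and $n\le m^2$, this is at most $C_{M,\alpha}(m/n)^{3/4}$.

*Proof.* For $H\in\mathcal D$, put $Z_H=\sum_x(|N_x-nh_x|-|N_x-\lambda_x|)$. By the second case of Lemma 3, $E_GZ_H$ is at least the right side of (10) with $H$ in place of $P$. As before, it exceeds $3\sqrt{n\ln(M/\alpha)}$ when $V(H,G)\ge C\varepsilon_n(G,\alpha/M)$.

Changing one observation changes $Z_H$ by at most 4. Hence $\Pr(Z_H\le0)\le\alpha/M$ for each such $H$, and a union bound gives the first assertion. The second follows from (11). ∎

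**Theorem 5.** Let $\phi$ be convex and continuous on $[0,\infty)$, with at most polynomial growth. Suppose that $\phi$ is not of the form $\beta_0+\beta_1t+\beta_2t\ln t$. There are constants $c_\phi,m_\phi>0$ such that the following statements hold for $m\ge m_\phi$.

i) If $m\le n\le m^2$, there are distributions $G,H$ with a common support of at most $m$ cells such that
$$V(G,H)\ge c_\phi(m/n)^{3/4},\qquad\Pr\nolimits_G\{D_\phi(F,H)<D_\phi(F,G)\}\ge0.9 .$$

ii) If $\phi$ is also twice continuously differentiable near 1, the same holds for every $n\ge m$, with $V(G,H)\ge c_\phi(m/n)^{1/2}$.

*Proof.* In this proof the constants may depend on $\phi$. Adding an affine function, we may assume $\phi(1)=\phi'_+(1)=0$. Put
$$R(t)=\phi(t)-t\phi'_+(t)\quad(t>0),\qquad R(0)=\phi(0).$$
The function $R$ is nonincreasing, right continuous and of polynomial growth. For $y\ge0$, the map $\mu\mapsto\mu\phi(y/\mu)$ is convex, with left derivative $R(y/\mu)$. Let
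$$v(\lambda,\mu)=E\big[\mu\phi(Y_\lambda/\mu)-\lambda\phi(Y_\lambda/\lambda)\big].$$

*Step 1: a gain on sparse cells.* We claim that there are $\lambda_1,\lambda_2>0$ and $0<\theta<\lambda_2$ such that
$$v(\lambda_1,\lambda_1+\theta)+v(\lambda_2,\lambda_2-\theta)=-\gamma<0. \tag{12}$$
For $\lambda$ outside a countable set, $\phi$ is differentiable at all the points $i/\lambda$, $i\ge1$. For such $\lambda$, the function $v(\lambda,\cdot)$ has derivative $\xi(\lambda)=ER(Y_\lambda/\lambda)$ at $\lambda$. If $\xi$ takes two different values at such points, (12) follows.

Otherwise $\xi$ is a constant, since $t\mapsto\xi(1/t)$ is right continuous. Then $Q(t)=R(t)-R(0)-(\xi-R(0))t$ satisfies $Q(0)=0$ and $EQ(Y_\lambda/\lambda)=0$ for all $\lambda>0$. With $t=1/\lambda$, this reads
$$Q(t)=-\sum_{i\ge2}\frac{t^{1-i}}{i!}\,Q(it). \tag{13}$$

Choose $d$ so that $|Q(t)|/t^d$ is bounded on $[1,\infty)$. Choose $t_1\ge1$ so that $\sum_{i\ge2}t_1^{1-i}i^d/i!\le1/2$. By (13), the supremum of $|Q(t)|/t^d$ on $[t_1,\infty)$ is at most half of itself, so $Q$ vanishes there. Applying (13) repeatedly, $Q$ vanishes on $[2^{-i}t_1,\infty)$ for every $i$.

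Thus $R(t)=\phi(0)-\beta_2t$ for some $\beta_2$, and $(\phi(t)-\phi(0))/t$ has derivative $\beta_2/t$. This gives the excluded form of $\phi$, so (12) holds.

*Step 2: the cost on heavy cells.* Let $\Lambda\ge1$ and $0<\delta\le\tau\sqrt\Lambda$, where $\tau\le1/2$ is a small constant. Let $\nu$ be the measure $-dR$. By convexity,
$$v(\Lambda,\Lambda+\delta)+v(\Lambda,\Lambda-\delta)\le\delta\int\Pr\{t(\Lambda-\delta)\le Y_\Lambda<t(\Lambda+\delta)\}\,\nu(dt). \tag{14}$$
For $t>8$ the probability is at most $e^{-t\Lambda/4}$, and this range contributes at most $C/\Lambda$ to the integral. For $t\le8$ the probability is at most $C(1+\delta)/\sqrt\Lambda$. So (14) is at most $C(\delta+\delta^2)/\sqrt\Lambda$.

In case ii), $\nu$ has a bounded density on some interval $|t-1|\le2s$, with $0<s<1/2$. This interval contributes at most
$$C\,E\Big[\frac{Y_\Lambda}{\Lambda-\delta}-\frac{Y_\Lambda}{\Lambda+\delta}\Big]\le\frac{C\delta}{\Lambda}$$
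to the integral. Take $\tau\le s/8$. For the remaining $t\le8$, the event in (14) implies $|Y_\Lambda-\Lambda|\ge s\Lambda$, which has probability at most $C/\Lambda$. In this case (14) is at most $C(\delta+\delta^2)/\Lambda$.

The random variable whose mean defines $v(\Lambda,\Lambda\pm\delta)$ has absolute value at most $\delta\max_\pm|R(Y_\Lambda/(\Lambda\pm\delta))|$. Its second moment is therefore at most $C\delta^2$. In case ii) we have $|R(t)|\le C|t-1|(1+t)^{d}$ for some $d$, and the bound improves to $C\delta^2/\Lambda$.

*Step 3: the model.* Take $j=\lfloor cm\rfloor$, with $c$ so small that $4j+1\le m$, $j(\lambda_1+\lambda_2)\le n/4$ and $\Lambda:=n/(8j)\ge1$. Put $\delta=\tau\Lambda^{1/4}$ in case i) and $\delta=\tau\Lambda^{1/2}$ in case ii). Fix $\tau$ so small that (14) is at most $\gamma/2$.

Use $j$ cells for each of the following values of $(ng_x,nh_x)$:
$$(\lambda_1,\lambda_1+\theta),\qquad(\lambda_2,\lambda_2-\theta),\qquad(\Lambda,\Lambda+\delta),\qquad(\Lambda,\Lambda-\delta).$$
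Place the remaining mass, which is at least $1/2$, on one further cell. Then $V(G,H)\ge\delta/(8\Lambda)$, which has the required order in both cases.

The variable $Z=n[D_\phi(F,H)-D_\phi(F,G)]$ depends only on the first $4j$ counts. In the Poisson model its mean is at most $-\gamma j/2$. Its variance is at most $Cj\sqrt\Lambda$ in case i) and at most $Cj$ in case ii). By Chebyshev's inequality and Lemma 1, $\Pr_G(Z\ge0)$ is at most $C\sqrt\Lambda/j\le Cm^{-1/2}$ in case i), and at most $C/m$ in case ii). Both bounds are below $0.1$ for large $m$. ∎

### 3.4 Applications to some common procedures

**Example 1 (Zipf distributions).** Let $g_i$ be proportional to $i^{-\beta}$ for $i=1,2,\dots$, where $1<\beta<2$. Comparing sums with integrals shows that $k$, $A$ and $B$ are all of order $n^{1/\beta}$, which is much larger than $\sqrt n$. For fixed $\alpha$, Corollary 1 gives
$$r_n(G,\alpha)\asymp n^{1/\beta-1}\asymp E_GV(F,G)\qquad(n\to\infty),$$
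with constants depending on $\alpha$ and $\beta$. For this fixed null, no monotone test detects departures of smaller order than the error made in estimating the whole distribution by $F$.

In contrast, unrestricted tests have radius $O(n^{-1/2})$ whenever $\sum_ig_i^{2/3}<\infty$ ([14]; see [2, Theorem 1]). This condition holds for $\beta>3/2$. For $\beta=8/5$, the two rates are $n^{-3/8}$ and $n^{-1/2}$.

**Example 2 (Confidence regions).** Consider a region $\{H:D(F,H)\le c_n(H)\}$ with coverage at least $1-\alpha$, where $D$ is consistent and the thresholds may be calibrated exactly. Let $G$ and $P$ be as in Theorem 1. Under sampling from $P$, the region contains the wrong distribution $G$ with probability at least $1-\alpha-C\sqrt n/k$. This remains true when the model is reduced to the two points $G$ and $P$.

**Example 3 (Chi-square and Hellinger estimation).** In the simulations of [11], minimum Pearson chi-square performs almost as well as maximum likelihood for a binomial model with empty cells. Theorem 5 ii) applies to its generator $\phi(t)=(t-1)^2$, and also to the Hellinger generator $\phi(t)=(\sqrt t-1)^2$. On some two-point models these estimators have error of order at least $\sqrt{m/n}$. The empirical distribution achieves that order without using any model.

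Table 1 collects the rates.

| Procedure | Worst-case order in total variation |
|---|---|
| Best unrestricted test [13], [14], [7] | $m^{1/4}n^{-1/2}$ |
| Best monotone test, attained by total variation | $(m/n)^{3/4}$ |
| Maximum likelihood estimator | at most $n^{-1/2}$ |
| Minimum total variation estimator | $(m/n)^{3/4}$ |
| Any estimator covered by Theorem 5 | at least $(m/n)^{3/4}$ |
| Minimum Pearson or Hellinger estimator | at least $(m/n)^{1/2}$ |

Table 1: rates for large $m$, $m\le n\le m^2$ and fixed error probabilities. The estimation rows refer to models with a fixed number $M\ge2$ of members.

## 4 Conclusion

Consistency with weak relative majorization has a statistical cost when a table has many sparse cells of unequal size. We have determined this cost, up to absolute constants, for the whole class of monotone tests of a simple hypothesis. The worst-case detection radius contains the additional term $(m/n)^{3/4}$, which cannot be removed by adapting the divergence to the null or by combining several divergences monotonically. The total variation statistic attains the resulting rate. For nulls satisfying the conditions of Corollary 1, the radius has the order of the geometric mean of the expected missing mass and the expected error of the empirical distribution.

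In estimation, preserving the pre-order does not by itself guarantee accuracy. Among divergences with a continuous convex generator of polynomial growth, only the Kullback–Leibler divergence has worst-case error of order $n^{-1/2}$ on models of bounded cardinality, independently of the number of cells. For large $m$ and $m\le n\le m^2$, total variation has the best rate among the remaining ones.
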